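\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of a Corrected Dual Rate Security Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the theorem of Naghnaeian, Hirzallah and Voulgaris that, under two
rank assumptions, a stabilized linear dual rate loop admits no unbounded
stealthy actuator attack. As stated, the theorem is false: the plant $s/(s+1)$
meets both assumptions and hides a ramp. Under the same assumptions, we prove
that the conclusion holds if and only if the steady state system matrix of the
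plant has full column rank. Without this extra condition, we prove the two
facts about lifted zeros that the original argument does establish, and we show
that stealthy attacks grow at most linearly. The positive results come from one
observation: while the input is held, the increments of the state obey the
unforced dynamics. Coprime factorizations, observer gains and null chains are
not needed.
\end{abstract}

\section{Introduction}

An attacker who controls the actuators of a cyber-physical system can exploit
the zeros of the plant to inject a growing signal that hardly shows in the
measurements \cite{teixeira,bullo}. In \cite{NHV}, the authors propose to defend
against this by sampling the output $m$ times in each hold period. Their main
result, Theorem~8, asserts that two rank assumptions then exclude every
unbounded stealthy actuator attack. The approach is pursued in
\cite{NHVjournal,thesis}, and a nonlinear counterpart is given in
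\cite{marquez}.\footnote{All statement numbers and comparisons refer to the
arXiv text of \cite{NHV}. We have not examined the proofs in
\cite{NHVjournal,thesis}.} In \cite{kim}, it is shown that the opposite
arrangement, with actuation faster than sensing, creates new attacks. General
criteria for vulnerability, based on output-nulling subspaces, are obtained in
\cite{sui} and, for lifted systems, in \cite{sun}. Both criteria count modes on
the unit circle as dangerous, and \cite[Appendix~C]{sui} builds linearly growing
attacks from such modes.

The argument in \cite{NHV} has three steps. The first uses a realization of a
coprime factor of the lifted plant to show that $\lambda=1$ is the only possible
non-minimum phase zero. The second differentiates that factor and eliminates
variables to exclude a null chain of length two at $\lambda=1$. The third
appeals to \cite[Remark~2]{NHV}, according to which a simple zero on the unit
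circle is harmless. The first two steps are correct. The third is not, and the
theorem as stated cannot be proved, since it has a first order counterexample
(Example~\ref{ex}).

In this paper we prove the theorem in every case in which it is true. For a
linear stabilizing controller and under the assumptions of \cite{NHV}, these are
the cases in which the steady state matrix $R$ in (\ref{R}) has full column
rank. The proof reads the attack directly off the samples of one hold period.
With no condition on $R$, we also obtain the conclusions of the first two steps
above from a single identity, $L(\lambda)\tilde G(\lambda)=(1-\lambda)I$. Here
$\tilde G$ is the lifted plant and $L$ is an explicit matrix polynomial of
degree at most one. No result of \cite{NHV,sui,sun} is used.

The ingredients have a history in multirate control. The closest earlier work
besides \cite{NHV} is that of Hagiwara and Araki \cite{hagiwara}, who use fast
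output sampling to realize any state feedback by a stable controller when the
plant is observable and has no zero at the origin. The idea of recovering both
the state and the held input from one period of samples, and the role of that
zero, are theirs. Subtracting consecutive samples is taken from \cite{NHV},
where it is applied to zero directions, and writing a system in increments is
the familiar velocity form of digital control. The danger of boundary zeros is
known from \cite{sui}. Our contribution is to apply the subtraction to
trajectories, which replaces both zero computations of \cite{NHV} by the
identity above and shows exactly how the theorem must be amended.

As for notation, $|x|$ is the maximum norm of a vector and $|M|$ is the induced
norm of a matrix. We write $\mathrm{col}(\cdot)$ for vertical stacking and
$M^{+}$ for a left inverse of a matrix $M$ with full column rank. The
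$\lambda$-transform of a sequence is $x(\lambda)=\sum_{k\ge0}x(k)\lambda^k$, so
that $\lambda$ is the unit delay.

\section{System Model}

We use the dual rate model of \cite{NHV}. The real continuous-time LTI plant
$P_c=[A_c,B_c,C_c,D_c]$ has $n$ states, $n_u$ inputs and $n_y$ outputs. On
$kT\le t<(k+1)T$ its input is held at the value
\begin{equation*}
v(k)=u(k)+d_a(k),
\end{equation*}
where $u$ is the control and $d_a$ is the attack. The output is sampled with
period $T/m$, where $m\ge2$. Put $C=C_c$, $D=D_c$ and
\begin{equation*}
A=e^{A_cT/m},\quad \Gamma=\int_0^{T/m}e^{A_c\tau}\mathrm{d}\tau,\quad
B=\Gamma B_c .
\end{equation*}
The state $x_j(k)$ and the output $y_j(k)$ at time $kT+jT/m$ satisfy, for
$0\le j\le m-1$,
\begin{align}
x_{j+1}(k)&=Ax_j(k)+Bv(k),\label{state}\\
y_j(k)&=Cx_j(k)+Dv(k).\label{output}
\end{align}
We write $x(k)=x_0(k)$, so that $x(k+1)=x_m(k)$, and
$\tilde y(k)=\mathrm{col}(y_0(k),\dots,y_{m-1}(k))$. The lifted plant $\tilde G$
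is the LTI map from $v$ to $\tilde y$ with $x(0)=0$.

The loop is closed by a finite-dimensional LTI controller $u=\tilde K\tilde y$
with state $x_K$. The controller is stabilizing: the loop is well posed, and the
closed loop matrix $A_{cl}$ acting on $\mathrm{col}(x,x_K)$ is Schur stable. By
linearity, the effect of an attack is the response of the loop from rest. As in
\cite{NHV}, given a threshold $\theta>0$, the attack is \emph{stealthy} if $d_a$
is unbounded while its effect satisfies
\begin{equation*}
|\mathrm{col}(\tilde y(k),u(k))|\le\theta\quad\text{for all }k\ge0 .
\end{equation*}

\section{Actuator Attacks}

We first describe an attack that no sampling rate reveals. Define the steady
state matrix
\begin{equation}
R=\begin{bmatrix}A-I&B\\ C&D\end{bmatrix}.\label{R}
\end{equation}
Its kernel consists of the equilibria of (\ref{state})--(\ref{output}) that have
zero output.

\begin{proposition}\label{ramp}
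If $R\,\mathrm{col}(\xi,\nu)=0$ and $\nu\ne0$, then the ramp
$d_a(k)=\epsilon(k+1)\nu$ is stealthy for all small enough $\epsilon>0$.
\end{proposition}

\begin{proof}
For the step $d_a\equiv\nu$, the loop has the constant solution $x\equiv\xi$,
$x_K\equiv0$, $\tilde y\equiv0$, $u\equiv0$. The solution from rest differs from
it by a free motion of $A_{cl}$. Hence the effect $s(k)$ of the step on
$\mathrm{col}(\tilde y,u)$ decays exponentially. The ramp is $\epsilon$ times
the running sum of the step, so its effect is $\epsilon\sum_{i=0}^ks(i)$. It
suffices to choose $\epsilon$ with $\epsilon\sum_{i\ge0}|s(i)|\le\theta$.
\end{proof}

\begin{remark}
This locates the error in \cite[Remark~2]{NHV}. A simple zero at $\lambda=1$
blocks a step, which is a bounded signal. Stealth, however, only requires the
effect to stay below $\theta$, and that leaves room for one more summation.
\end{remark}

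\section{Dual Rate Control}

The following are Assumptions~5 and~6 of \cite{NHV}.

\begin{assumption}\label{aB}
$\mathrm{rank}\,B=n_u$.
\end{assumption}

\begin{assumption}\label{aO}
$\mathrm{rank}\,\mathcal O=n$, where
$\mathcal O=\mathrm{col}(C,CA,\dots,CA^{m-2})$.
\end{assumption}

Theorem~8 of \cite{NHV} asserts that these two assumptions rule out stealthy
attacks. They do not.

\begin{example}\label{ex}
Let $P_c=[-1,1,-1,1]$, a minimal realization of $s/(s+1)$, and take any $T>0$
and $m\ge2$. The sampling is not pathological, and both assumptions hold because
$B=1-e^{-T/m}$ and $C=-1$ are nonzero. The controller $\tilde K=0$ is
stabilizing. Let $d_a(k)=\epsilon(k+1)$. The output $v-x$ jumps by $\epsilon$ at
each time $kT$ and decays like $e^{-t}$ in between, so
\begin{equation*}
0<y_j(k)=\epsilon e^{-jT/m}\sum_{i=0}^ke^{-iT}<\frac{\epsilon}{1-e^{-T}} .
\end{equation*}
For $\epsilon=\theta(1-e^{-T})$ the attack is stealthy.
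\end{example}

The positive results rest on the first increment of the state in each hold
period,
\begin{equation}
\delta(k):=x_1(k)-x_0(k)=(A-I)x(k)+Bv(k).\label{delta}
\end{equation}

\begin{lemma}\label{lem}
Under Assumption~\ref{aO}, there is a constant matrix $E$ such that every
trajectory of the plant satisfies
\begin{align}
\delta(k)&=E\tilde y(k),\label{one}\\
B\,[v(k+1)-v(k)]&=\delta(k+1)-A^m\delta(k).\label{two}
\end{align}
\end{lemma}

\begin{proof}
Fix $k$ and run (\ref{state}) one step further with the same input, setting
$x_{m+1}=Ax_m+Bv(k)$. The input cancels when consecutive equations are
subtracted, so
\begin{equation*}
x_{j+1}-x_j=A^j\delta(k),\qquad 0\le j\le m .
\end{equation*}
For $j\le m-2$ this gives $y_{j+1}-y_j=CA^j\delta(k)$. Thus
\begin{equation*}
\delta(k)=\mathcal O^{+}\mathrm{col}(y_1-y_0,\dots,y_{m-1}-y_{m-2}),
\end{equation*}
which is (\ref{one}). For $j=m$ it gives $(A-I)x(k+1)+Bv(k)=A^m\delta(k)$.
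Subtracting this from (\ref{delta}) at time $k+1$ yields (\ref{two}).
\end{proof}

To speak of zeros and their multiplicities, recall the Smith-McMillan form
\cite[Section~6.5]{kailath}. A rational matrix of full normal column rank can be
written as $USV$, where $U$ and $V$ are polynomial matrices with polynomial
inverses, and $S$ vanishes except for diagonal entries $\alpha_i/\beta_i$ with
$\alpha_i,\beta_i$ nonzero coprime polynomials. The zeros are by definition the
roots of the $\alpha_i$.

We can now state the main result. Part (i) is the corrected theorem. Part (ii)
contains Lemma~7 of \cite{NHV} and the multiplicity statement established in the
proof of its Theorem~8. Part (iii) is the protection that the two original
assumptions provide by themselves.

\begin{theorem}\label{main}
Let the dual rate loop have a stabilizing LTI controller $\tilde K$, and let
Assumption~\ref{aO} hold.
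\begin{itemize}
\item[(i)] There is no stealthy actuator attack if and only if $R$ has full
column rank.
\end{itemize}
If Assumption~\ref{aB} also holds, then the following are true whatever the rank
of $R$.
\begin{itemize}
\item[(ii)] $\tilde G$ has full normal column rank and each of its numerators
$\alpha_i$ divides $1-\lambda$. Thus its only possible zero in $\mathbb C$ is
$\lambda=1$, with multiplicity at most one in each invariant factor.
\item[(iii)] No unbounded attack keeps both $u(k)$ and
$\sigma(k):=\sum_{i=0}^k\tilde y(i)$ bounded. Every stealthy attack satisfies
$|d_a(k)|\le c\,\theta(k+1)$, where $c$ depends only on $P_c$, $T$ and $m$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By (\ref{output}), (\ref{delta}) and (\ref{one}),
\begin{equation*}
R\begin{bmatrix}x(k)\\ v(k)\end{bmatrix}
=\begin{bmatrix}E\tilde y(k)\\ y_0(k)\end{bmatrix}.
\end{equation*}
If $R$ has full column rank, multiplying by $R^{+}$ gives $v(k)=F\tilde y(k)$
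for a constant matrix $F$. Then
\begin{equation}
d_a(k)=F\tilde y(k)-u(k),\label{recover}
\end{equation}
which is bounded whenever $\tilde y$ and $u$ are.

Otherwise, take a nonzero $\mathrm{col}(\xi,\nu)\in\ker R$. If $\nu=0$, then
$A\xi=\xi$ and $C\xi=0$, so $\mathcal O\xi=0$ and $\xi=0$, a contradiction.
Hence $\nu\ne0$, and Proposition~\ref{ramp} gives a stealthy attack.

(ii) From rest we have $\delta(0)=Bv(0)$, so (\ref{two}) transforms into
$(1-\lambda)Bv(\lambda)=(I-\lambda A^m)\delta(\lambda)$. Since
$\delta=E\tilde Gv$ and $v$ is arbitrary,
\begin{equation}
L\tilde G=(1-\lambda)I,\qquad L(\lambda):=B^{+}(I-\lambda A^m)E .\label{key}
\end{equation}
In particular, $\tilde G$ has full normal column rank. Substituting
$\tilde G=USV$ gives $(VLU)S=(1-\lambda)I$. The $i$th diagonal entry reads
$q_i\alpha_i=(1-\lambda)\beta_i$, where $q_i=(VLU)_{ii}$ is a polynomial. As
$\alpha_i$ is coprime to $\beta_i$, it divides $1-\lambda$.

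(iii) Since $\sigma(\lambda)=\tilde y(\lambda)/(1-\lambda)$, identity
(\ref{key}) says that $v=L\sigma$. That is, with $\sigma(-1)=0$,
\begin{equation*}
d_a(k)=B^{+}E\sigma(k)-B^{+}A^mE\sigma(k-1)-u(k).
\end{equation*}
This proves the first claim. For a stealthy attack, $|u(k)|\le\theta$ and
$|\sigma(k)|\le\theta(k+1)$, which proves the second with
$c=1+|B^{+}E|+|B^{+}A^mE|$.
\end{proof}

By (iii), an attack whose effect is absolutely summable, for instance
exponentially decaying, must be bounded. The statement of \cite{NHV} is
therefore true under its own assumptions for this narrower notion of stealth.
For the threshold notion, Proposition~\ref{ramp} shows that linear growth is
attained whenever $R$ has a nontrivial kernel.

It remains to express the rank condition in terms of the physical plant. Recall
that sampling is pathological if two eigenvalues of $A_c$ differ by a nonzero
integer multiple of $2\pi\mathrm{i}/T$ \cite{chenfranbook}. This case is
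excluded in \cite{NHV}.

\begin{proposition}\label{cont}
If the sampling is not pathological, then
\begin{equation*}
\ker R=\ker R_c,\qquad R_c:=\begin{bmatrix}A_c&B_c\\ C_c&D_c\end{bmatrix}.
\end{equation*}
\end{proposition}

\begin{proof}
Since $A-I=\Gamma A_c$, we have $R=\mathrm{diag}(\Gamma,I)R_c$. The eigenvalues
of $\Gamma$ are $\int_0^{T/m}e^{\mu\tau}\mathrm{d}\tau$, where $\mu$ runs over
the eigenvalues of $A_c$. This integral vanishes only if $\mu$ is a nonzero
integer multiple of $2\pi\mathrm{i}m/T$, and then the pair $\mu,\bar\mu$ makes
the sampling pathological. So $\Gamma$ is invertible.
\end{proof}

Thus, under Assumption~\ref{aO} and non-pathological sampling, the plants that
remain vulnerable are those with $\mathrm{rank}\,R_c<n+n_u$. They include every
plant with a zero at $s=0$, such as the strictly proper $s/(s+1)^2$, and every
plant with fewer outputs than inputs. Neither a larger $m$ nor a different
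stabilizing LTI controller protects them.

\begin{remark}
The multiplicity statement is phrased in \cite{NHV} through a stable left
coprime factorization $\tilde G=\tilde M^{-1}\tilde N$. That form also follows
directly from (\ref{key}). Take stable $X,Y$ with $\tilde MX+\tilde NY=I$. Then
$Q:=L\tilde M^{-1}=LX+(1-\lambda)Y$ is stable, and $Q\tilde N=(1-\lambda)I$. So
$\tilde N(\lambda)$ is injective for $|\lambda|\le1$, $\lambda\ne1$. If
$\tilde N(\lambda)[\nu_1+(\lambda-1)\nu_2]$ vanishes to second order at
$\lambda=1$, multiplying by $Q$ shows that $\nu_1=0$. Hence there is no null
chain of length two.
\end{remark}

\begin{remark}
Formula (\ref{recover}) requires only Assumption~\ref{aO} and full column rank
of $R$. It holds for any initial state, however $u$ is generated. Under these
two conditions, an attack with $|d_a(k)|>(1+|F|)\theta$ crosses the threshold
within the same hold period. If some sensors are attacked too, this stays true
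provided that the two conditions hold for the secure outputs alone.
\end{remark}

\section{Conclusion}

For a stabilized linear dual rate loop satisfying the two assumptions of
\cite{NHV}, unbounded stealthy actuator attacks are impossible exactly when the
plant has no nonzero equilibrium with zero output. In that case the attack is a
fixed linear function of the signals monitored in one hold period. In the
remaining case a slow ramp is stealthy, contrary to the original statement, but
no stealthy attack grows faster than linearly. The two identities of
Lemma~\ref{lem} give both guarantees, together with the location and
multiplicity of the lifted zeros.

\end{document}
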